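# BEYOND VALIDATION CURVATURE: OPTIMAL EXCESS RISK RATES FOR INFLUENCE-BASED POISSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature-Aware Influence Sampling (CAIS) chooses Poisson inclusion probabilities so that a model retrained on the sample has low expected validation risk. Its known excess risk over the best design of budget $B$ is $O(r/B+B^{-3/2})$, where $r$ is the norm of the validation gradient. Unless $r\to0$, this bound has the same order as the excess risk of uniform sampling. We remove that restriction and determine the optimal rates for rules that use derivatives at the full-data fit. For smooth losses, a closed-form bias correction has excess risk $O(B^{-2})$ with no smallness condition on $r$, and $O(B^{-3})$ when the scores are nondegenerate. In the nondegenerate case, CAIS itself attains $O(r^2/B+B^{-3})$, and for every $k$ a polynomial-time design using $2k+1$ derivatives attains $O(B^{-2k-1})$. We prove matching lower bounds for all these rates. Without nondegeneracy, improving the exponent $2$ is NP-hard.

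## 1 INTRODUCTION

Influence-based data selection uses derivatives at one fitted model to decide which training examples to keep (Koh & Liang, 2017; Ting & Brochu, 2018). Classical subsampling theory justifies such rules by showing that they minimize an asymptotic variance. Anonymous (2026), which we call the CAIS paper, adopts a stricter benchmark: the Poisson design $\pi_{\rm opt}$ that exactly minimizes the expected validation risk $\mathcal R$ after weighted retraining. Its Theorem 1 gives

$$\mathcal R(\pi_{\rm CAIS})-\mathcal R(\pi_{\rm opt})=O\big(r/B+B^{-3/2}\big). \tag{1}$$

The risks of all feasible designs lie within $O(B^{-1})$ of each other, so Eq. 1 is informative only when $r\to0$. This excludes a persistent mismatch between the training data and the target task. It also leaves open whether either term is necessary.

**Our contributions** We study the gradient of the expected risk with respect to the design, for which we obtain an exact formula. It leads to sharper bounds for CAIS, to a bias-corrected closed-form design (Theorem 1), and to designs of arbitrarily high polynomial accuracy (Theorem 2). Table 1 lists the rates. Each is optimal among rules that use the same number of derivatives (Theorem 3). For arbitrary scores, the exponent $2$ of our closed-form design is also the best possible in polynomial time, unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

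Table 1: Order of the excess risk. The marked entry is the rate in Eq. 1.

| Design | Derivatives used | Smoothness $p$ | Arbitrary scores | Nondegenerate scores |
|---|---|---|---|---|
| CAIS | 2 | 2 | $r/B+B^{-3/2}$ (known) | $r^2/B+B^{-2}$ |
| CAIS | 2 | 5 | $r/B+B^{-2}$ | $r^2/B+B^{-3}$ |
| Bias-corrected | 3 | 5 | $B^{-2}$ | $B^{-3}$ |
| Higher order | $2k$ | $2k+3$ | $rB^{-k}+B^{-k-1}$ | $r^2B^{1-2k}+B^{-2k-1}$ |
| Higher order | $2k+1$ | $2k+3$ | $B^{-k-1}$ | $B^{-2k-1}$ |

## 2 PRELIMINARIES

The data are fixed. Let $\ell_1,\dots,\ell_n$ be the training losses and $F_{\rm val}$ the validation risk, all defined on $\mathbb R^d$. For weights $w\in[0,\infty)^n$, put

$$L(\theta,w):=\tfrac12\theta^\top\Lambda\theta+\sum_{i=1}^n w_i\ell_i(\theta). \tag{2}$$

The penalty matrix $\Lambda\succeq0$ may be zero. Let $\bar w:=(1/n,\dots,1/n)$, and let $\hat\theta$ minimize $F_{\rm tr}:=L(\cdot,\bar w)$. Write $H:=\nabla^2F_{\rm tr}(\hat\theta)\succ0$ and $r:=\|\nabla F_{\rm val}(\hat\theta)\|$.

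### 2.1 Influence Functions of Higher Order

For $w$ near $\bar w$, the objective has a unique stationary point $\theta(w)$ near $\hat\theta$. Define

$$\psi(w):=F_{\rm val}(\theta(w))-F_{\rm val}(\hat\theta),$$

and write $\partial_i=\partial/\partial w_i$. The influence function and the CAIS score of example $i$ are

$$\mathcal I_i:=\partial_i\theta(\bar w)=-H^{-1}\nabla\ell_i(\hat\theta),\qquad a_i:=\mathcal I_i^\top\nabla^2F_{\rm val}(\hat\theta)\,\mathcal I_i. \tag{3}$$

Let $\psi_j$ denote the function $\psi$ obtained after replacing $F_{\rm val}$ and each $\ell_i$ by their Taylor polynomials of degree $j$ at $\hat\theta$.

### 2.2 Poisson Sampling Design

Fix $c\in(0,1)$. For a budget $B\le n$, set $\alpha:=cB/n$ and

$$\mathcal P_\alpha(B):=\Big\{\pi\in[\alpha,1]^n:\ \sum_i\pi_i\le B\Big\}.$$

A design $\pi$ generates independent $W_i\sim{\rm Bernoulli}(\pi_i)$ and Horvitz–Thompson weights $w_i=W_i/(n\pi_i)$. Retraining returns a minimizer $\hat\theta_\pi$ of $L(\cdot,w)$. The risk and the excess risk are

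$$\mathcal R(\pi):=\mathbb E\,F_{\rm val}(\hat\theta_\pi),\qquad \mathcal E(\pi):=\mathcal R(\pi)-\mathcal R(\pi_{\rm opt}), \tag{4}$$

where $\pi_{\rm opt}$ minimizes $\mathcal R$ over $\mathcal P_\alpha(B)$. As in the CAIS paper, these minimizers are assumed to exist.

We need the usual square-root rule for scores of either sign. For $z\in\mathbb R^n$ and $\nu>0$, consider

$$\pi_i=\max\Big\{\alpha,\ \min\Big(1,\ \frac Bn\sqrt{\max(z_i,0)/\nu}\Big)\Big\}. \tag{5}$$

The sum of these probabilities is continuous and nonincreasing in $\nu$. It is constant for small $\nu$ and equals $cB$ for large $\nu$.

- If the sum equals $B$ for some $\nu>0$, let $\nu(z)$ be the largest such value and $\Pi(z)$ the resulting design.
- Otherwise, put $\nu(z)=0$, and let $\Pi(z)_i$ equal $1$ if $z_i>0$ and $\alpha$ if $z_i\le0$.

In both cases $\Pi(z)$ is feasible. CAIS is the design $\Pi(a)$.

The number $\nu(z)$ is the multiplier of the budget constraint. We call the scores *nondegenerate* when it is bounded away from zero. If $N\ge B$ of the scores are at least $\gamma>0$, then

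$$\nu(z)\ge\gamma(N/n)^2, \tag{6}$$

because at this value of $\nu$ each of those $N$ probabilities is at least $B/N$. Nondegeneracy thus allows many scores to be zero or negative, and it allows both probability bounds to be active.

## 3 METHOD

### 3.1 Expected Validation Risk and Its Gradient

**An exact score** Let $S$ be independent of $W$, with density $2x$ on $[0,1]$. Let $w^{(i)}$ be the weight vector with its $i$th coordinate replaced by $S/(n\pi_i)$. Lemma 3 shows that every smooth function $f$ of the weights satisfies

$$\frac{\partial\,\mathbb Ef(w)}{\partial(1/\pi_i)}=\frac1{2n^2}\,\mathbb E\,\partial_i^2f(w^{(i)}). \tag{7}$$

Our designs apply the square-root rule to approximations of $\mathbb E\,\partial_i^2\psi(w^{(i)})$.

**A bias-corrected design** The first approximation is $b_i:=\partial_i^2\psi(\bar w)$. With $v:=H^{-1}\nabla F_{\rm val}(\hat\theta)$, it equals

$$b_i=a_i-2v^\top\nabla^2\ell_i(\hat\theta)\,\mathcal I_i-\nabla^3F_{\rm tr}(\hat\theta)[v,\mathcal I_i,\mathcal I_i]. \tag{8}$$

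The two new terms measure the contribution of example $i$ to the bias of retraining along the validation gradient. We set $\pi^{[3]}:=\Pi(b)$.

**Designs of higher order** For a multi-index $\beta\in\mathbb N_0^n$, define

$$\omega(\beta):=\sum_{l:\,\beta_l>0}\max(1,\beta_l-1).$$

For $j\ge3$ and $k=\lfloor j/2\rfloor$, define the scores

$$\sigma_i^{[j]}(\pi):=\sum_{\omega(\beta)<k}\frac{\mathbb E(w^{(i)}-\bar w)^\beta}{\beta!}\,\partial^\beta\partial_i^2\psi_j(\bar w). \tag{9}$$

Thus $\sigma^{[3]}=b$. For $j\ge4$, define recursively

$$\pi^{[j]}:=\Pi\big(\sigma^{[j]}(\pi^{[2k-1]})\big). \tag{10}$$

For possibly degenerate scores, we also consider a minimizer $\widetilde\pi^{[j]}$ over $\mathcal P_\alpha(B)$ of

$$\widetilde{\mathcal R}^{[j]}(\pi):=F_{\rm val}(\hat\theta)+\sum_{\omega(\beta)\le k}\frac{\mathbb E(w-\bar w)^\beta}{\beta!}\,\partial^\beta\psi_j(\bar w). \tag{11}$$

### 3.2 Validation Excess Risk Bounds

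Appendix A.1 states two assumptions. Assumption 1, of order $p$, requires positive training curvature, Lipschitz Hessians, and $p$ bounded derivatives near $\hat\theta$. Assumption 2 makes distant retraining outputs negligible.

The bounds below hold for $B\ge B_0$. The constants $C$ and $B_0$ depend only on $c$, the constants in the assumptions, and $j,\gamma$ where these appear. They do not otherwise depend on $n$, $d$, or $r$. A fraction with denominator zero is read as $+\infty$.

**Theorem 1** (Closed-form designs). *Suppose Assumptions 1 and 2 hold.*

*(a) Put $\delta=r+B^{-1/2}$ if $p=2$, and $\delta=r+B^{-1}$ if $p=5$. Then CAIS satisfies*

$$\mathcal E(\Pi(a))\le\frac CB\min\Big\{\delta,\ \frac{\delta^2}{\nu(a)}\Big\}.$$

*(b) If $p=5$, the bias-corrected design satisfies*

$$\mathcal E(\Pi(b))\le C\min\Big\{\frac1{B^2},\ \frac1{\nu(b)B^3}\Big\}.$$

For $j\ge2$, define

$$\delta_j:=\begin{cases}rB^{1-k}+B^{-k},&j=2k,\\ B^{-k},&j=2k+1.\end{cases} \tag{12}$$

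**Theorem 2** (Designs of every order). *Let $j\ge3$ and $k=\lfloor j/2\rfloor$. Suppose Assumptions 1 and 2 hold with $p=2k+3$.*

*(a) If $\nu(b)\ge\gamma>0$, then $\mathcal E(\pi^{[j]})\le C\delta_j^2/B$. In particular,*

$$\mathcal E(\pi^{[2k+1]})\le CB^{-2k-1}.$$

*(b) With no condition on the scores, $\mathcal E(\widetilde\pi^{[j]})\le C\delta_j/B$.*

Both theorems are proved in Appendix A.4. Without Assumption 2, each bound for a design $\pi$ remains valid after adding $C[\tau(\pi)+\tau(\pi_{\rm opt})]$, where $\tau$ is the tail contribution in Eq. A.1.

### 3.3 Connection to Curvature-Aware Influence Sampling

Equation 1 was proved under moment conditions on two designs. The CAIS paper then derives those conditions from pointwise bounds on the losses. We assume pointwise bounds directly, which the moment conditions alone do not imply. The next proposition relates the two settings.

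**Proposition 1** (Verification of the assumptions).

*(a) Suppose $\Lambda=\lambda I$ with fixed $\lambda>0$. Suppose all training and validation losses are convex and $C^2$, with global bounds on their gradients, Hessian Frobenius norms, and Hessian Lipschitz constants. Then Assumptions 1 and 2 hold with $p=2$. For softmax losses on bounded frozen features, they hold for every $p$.*

*(b) Suppose our Assumption 1 holds, and a design $\pi$ satisfies Assumption 1 of the CAIS paper. Then $\tau(\pi)=O(B^{-3/2})$. If also $|F_{\rm val}(\theta)-F_{\rm val}(\hat\theta)|\le C(1+\|\theta-\hat\theta\|^2)$ for all $\theta$, then $\tau(\pi)=O(B^{-2})$.*

Part (a) covers the classes in Propositions 9 and 10 of the CAIS paper. On the first class, Theorem 1(a) contains Eq. 1, and for nondegenerate scores it squares the relative error $r+B^{-1/2}$. On the softmax class, both theorems apply at every order. For example, the binary cross-entropy problem with fixed proportions in Appendix A.4.5 of that paper has $r=0$ and scores bounded below. Its guarantee improves from $O(B^{-3/2})$ to $O(B^{-3})$ for the same design.

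### 3.4 Efficient Computation of the Designs

Compared with CAIS, Eq. 8 requires one more linear solve, the single matrix $\nabla^3F_{\rm tr}(\hat\theta)[v]$, and one Hessian-vector product per example.

For fixed $j$, the scores in Eq. 9 contain $O(n^k)$ terms in total. The moments factor over coordinates and are explicit, since $\mathbb ES^m=2/(m+2)$. Each derivative of $\psi_j$ requires a bounded number of tensor contractions and solves with $H$; see Lemma 2. The multiplier in Eq. 5 is found by sorting at most $2n$ breakpoints. Given the loss derivatives at $\hat\theta$, computing $\pi^{[j]}$ therefore takes polynomially many arithmetic operations and square roots, and no retraining. We make no such claim for $\widetilde\pi^{[j]}$ when $j\ge4$.

## 4 OPTIMALITY OF THE RATES

### 4.1 Lower Bounds for Local Rules

A *rule of order $j$* is a possibly randomized map to $\mathcal P_\alpha(B)$. Its input consists of $n,B,c,\Lambda,\hat\theta$ and the derivatives of orders $0,\dots,j$ at $\hat\theta$ of $F_{\rm val}$ and every $\ell_i$. Its running time is unrestricted. CAIS has order $2$, and $\pi^{[j]}$ and $\widetilde\pi^{[j]}$ have order $j$.

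**Theorem 3** (Matching lower bounds). *Fix $c\in(0,1)$ and $p\ge j\ge2$. Put $\delta=r+B^{-1/2}$ if $p=j=2$, and $\delta=\delta_j$ otherwise. There are constants for Assumptions 1 and 2, and constants $c_0,B_0>0$, with the following property.*

*Let $r\in[0,1]$, $B\ge B_0$, and let $n\ge2B$ be divisible by four. For every rule of order $j$, the problems that satisfy both assumptions and have validation gradient norm $r$ include:*

*(a) one with $\nu(a),\nu(b)\ge1$ on which the rule has expected excess risk at least $c_0\delta^2/B$;*

*(b) one with all $a_i>0$ on which it has expected excess risk at least $c_0\delta/B$.*

Thus either nondegeneracy or additional smoothness improves Eq. 1, and with neither of them no rule of order $2$ can improve it. Moreover, when $r$ stays bounded away from zero, no rule of order $2$ guarantees $o(B^{-1})$. The use of third derivatives in Eq. 8 is necessary.

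### 4.2 A Computational Barrier

Theorem 2(b) gives arbitrarily high exponents without nondegeneracy, but it requires solving a polynomial program. The next result shows that this difficulty is inherent when the dimension may grow.

**Theorem 4** (Hardness beyond exponent two). *Fix $\varepsilon,C>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a feasible design with $\mathcal E(\pi)\le CB^{-2-\varepsilon}$. This holds for $c=1/2$, $B=n/2$, $\Lambda=I$, linear training losses, quartic $F_{\rm val}$, and $r=0$, on instances that satisfy Assumptions 1 and 2 with absolute constants for every $p$.*

Theorems 3 and 4 are proved in Appendices A.5 and A.6.

## 5 RELATED WORK

**Optimal subsampling design** Probabilities that minimize an asymptotic variance were derived by Wang et al. (2018) and Ting & Brochu (2018). Imberg et al. (2023) and Kolossov et al. (2023) treat general quadratic criteria. Imberg et al. also characterize optimal designs for nonlinear functions of the asymptotic covariance by a square-root rule with design-dependent coefficients. Equation 10 has the same form, but its target is the finite-budget risk.

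Wang & Xi (2026) analyze the second-order cost of learning a rule from a pilot sample, and they use the fact that perturbing an optimal rule has quadratic cost. Their benchmark is the first-order oracle variance, and their risk expansion has a remainder that includes $O(B^{-2})$. To our knowledge, Eq. 1 is the best previous bound against the exact optimum in Eq. 4.

**Higher-order influence** The correction in Eq. 8 is a per-example form of the classical second-order bias of an M-estimator (Cox & Snell, 1968; Rilstone et al., 1996). Taylor expansion in the data weights is the higher-order infinitesimal jackknife, whose recursive computation is developed by Giordano et al. (2019). To bound expectations of these expansions, we use Lindeberg's coordinate-by-coordinate replacement; see Chatterjee (2006).

**Conditional gradient methods** In reciprocal probabilities, Eq. 10 is an inexact full-step Frank–Wolfe iteration. Fast convergence of conditional gradient methods on strongly convex sets goes back to Levitin & Polyak (1966). Balashov et al. (2019) prove global linear convergence of the full-step method for approximately linear objectives. We use the same mechanism. What we establish here is that the retraining risk has this structure, with contraction factor $O(B^{-1})$ and with either probability bound active.

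## 6 CONCLUSION

Correcting the CAIS scores for retraining bias removes the need for a vanishing validation gradient. With nondegenerate scores, every two further derivatives reduce the excess risk by a factor of order $B^{-2}$, and no local rule does better. With arbitrary scores, $2$ is the best exponent attainable in polynomial time unless $\mathrm P=\mathrm{NP}$.

These results concern exact retraining, a fixed relative probability floor, and uniformly positive training curvature. The constants grow with the order of the design. We report no experiments and make no claim about the gains for large neural networks.

## A SUPPORTING RESULTS AND PROOFS

Appendix A.1 states the assumptions. Appendix A.2 replaces the retraining risk by the expectation of a smooth function of the weights, and Appendix A.3 expands the gradient of that expectation. Appendices A.4–A.6 prove the four theorems.

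### A.1 SETUP AND ASSUMPTIONS

Let $\mathbb B$ be the closed ball of radius $\rho$ around $\hat\theta$. Derivative tensors carry the operator norm unless stated otherwise.

**Assumption 1** (Local regularity of order $p\ge2$). *There are $\mu>0$, $K\ge1$, and $0<\rho\le\mu/(8K)$ such that $H\succeq\mu I$ and the following hold. Each $f\in\{\ell_1,\dots,\ell_n,F_{\rm val}\}$ is $C^p$ near $\mathbb B$. On $\mathbb B$, its Hessian is $K$-Lipschitz and $\|\nabla^mf\|\le K$ for $1\le m\le p$. Also, $\|\nabla^2\ell_i(\hat\theta)\|_F\le K$ for all $i$.*

The condition on $\rho$ can always be met by shrinking the ball. Put $X_\pi:=F_{\rm val}(\hat\theta_\pi)-F_{\rm val}(\hat\theta)$ and

$$\tau(\pi):=\mathbb E\big[(1+|X_\pi|)\,\mathbf 1\{\hat\theta_\pi\notin\mathbb B\}\big]. \tag{A.1}$$

**Assumption 2** (Distant outputs). *There is $K_0>0$ such that $\tau(\pi)\le K_0e^{-B/K_0}$ for every feasible $\pi$.*

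**Reciprocal coordinates** We identify a design with the vector $u_i:=B/(n\pi_i)$. The feasible set becomes the compact convex set

$$U:=\Big\{u\in[B/n,\,1/c]^n:\ \frac1n\sum_i\frac1{u_i}\le1\Big\}.$$

Write $\langle x,y\rangle_n:=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$. A selected example has weight $u_i/B$, and

$$\mathbb Ew_i=\frac1n,\qquad\Big|w_i-\frac1n\Big|\le\frac1{cB},\qquad \operatorname{Var}w_i=\frac{u_i-B/n}{nB}\le\frac1{cnB}. \tag{A.2}$$

**Sampling perturbations** Define

$$\phi_i:=\big(1,\nabla\ell_i(\hat\theta),\nabla^2\ell_i(\hat\theta)\big),\qquad Y(w):=\sum_i(w_i-1/n)\phi_i.$$

We give these vectors the Euclidean norm, using the Frobenius norm on the last component. Then $\|\phi_i\|\le C$.

We use the Hilbert-space Bernstein inequality, which follows from Pinelis (1994, Theorem 3.4). If $\xi_i$ are independent centered vectors with $\|\xi_i\|\le M$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$, then

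$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Mx/3}\Big).$$

By Eq. A.2, this applies to $Y(w)$ with $M,V\le C/B$. Integrating the tail also gives a moment bound:

$$\mathbb P(\|Y(w)\|\ge x)\le2e^{-Bx^2/(C(1+x))},\qquad \mathbb E\|Y(w)\|^q\le C_qB^{-q/2}. \tag{A.3}$$

The moment bound holds for $Y(w^{(i)})$ as well, because $\|Y(w^{(i)})-Y(w)\|\le C/B$. All these bounds are uniform over $U$.

### A.2 LOCALIZATION AND DERIVATIVES IN THE WEIGHTS

Set $\eta:=\min(1,\mu/4,\mu\rho/4)$ and $\mathcal W:=\{w\ge0:\|Y(w)\|<\eta\}$. The set $\mathcal W$ is convex. For $w\in\mathcal W$ and $\theta\in\mathbb B$, we have $\sum_iw_i\le2$ and

$$\|\nabla_\theta^2L(\theta,w)-H\|\le\|Y(w)\|+2K\|\theta-\hat\theta\|\le\mu/2. \tag{A.4}$$

Hence $L(\cdot,w)$ is $\mu/2$-strongly convex on $\mathbb B$. Since $\|\nabla_\theta L(\hat\theta,w)\|\le\|Y(w)\|$, its minimizer $\theta(w)$ over $\mathbb B$ satisfies

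$$\|\theta(w)-\hat\theta\|\le2\|Y(w)\|/\mu\le\rho/2. \tag{A.5}$$

This minimizer is interior, so it is the unique stationary point in $\mathbb B$. In particular, $\psi$ is defined on all of $\mathcal W$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\eta^2/4]$ and zero on $[\eta^2/2,\infty)$. Define

$$\Psi(w):=\chi(\|Y(w)\|^2)\,\psi(w),\qquad\Phi(u):=2B\,\mathbb E\Psi(w),$$

where $\Psi$ is extended by zero to the rest of $[0,\infty)^n$.

**Lemma 1** (Risk transfer). *Under Assumption 1, every feasible design satisfies*

$$\Big|\mathcal R(\pi)-F_{\rm val}(\hat\theta)-\frac{\Phi(u)}{2B}\Big|\le C\big[\tau(\pi)+e^{-B/C}\big].$$

*Consequently,*

$$\mathcal E(\pi)\le\frac{\Phi(u)-\inf_U\Phi}{2B}+C\big[\tau(\pi)+\tau(\pi_{\rm opt})+e^{-B/C}\big]. \tag{A.6}$$

*Proof.* We have $|\Psi|\le K\rho$ everywhere. If $\hat\theta_\pi\in\mathbb B$ and $\|Y\|\le\eta/2$, uniqueness of the stationary point gives $X_\pi=\Psi(w)$. If $\hat\theta_\pi\in\mathbb B$ and $\|Y\|>\eta/2$, then $|X_\pi-\Psi(w)|\le2K\rho$, and Eq. A.3 bounds the probability of this event by $2e^{-B/C}$. The event $\hat\theta_\pi\notin\mathbb B$ contributes at most $C\tau(\pi)$. Applying the resulting bound at $\pi$ and $\pi_{\rm opt}$ proves Eq. A.6. □

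By Eq. A.3 and Cauchy–Schwarz, Assumption 2 holds whenever, for all feasible designs,

$$\hat\theta_\pi\in\mathbb B\ \text{ on }\{\|Y\|<\eta\},\qquad\text{and}\qquad\mathbb EX_\pi^2\le C. \tag{A.7}$$

*Proof of Proposition 1.* (a) Assumption 1 holds with $\mu=\lambda$ and a sufficiently small $\rho$. Global strong convexity gives $\|\hat\theta_\pi-\hat\theta\|\le\|Y\|/\lambda$. The global gradient bound then gives $|X_\pi|\le C\|Y\|$, which proves Eq. A.7. For softmax losses, directional derivatives of order $m\ge2$ are joint cumulants of linear functions of the bounded features. They are bounded in terms of $m$ and the feature bound.

(b) Write $\Delta=\hat\theta_\pi-\hat\theta$, and let $\mathcal A$ be the stability event of the CAIS paper. Its Assumption 1 and the proof of its Proposition 3 give

$$\mathbb E[\|\Delta\|^4\mathbf 1_{\mathcal A}]=O(B^{-2}),\quad \mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal A^c}]=O(B^{-2}),\quad \mathbb E[\|\Delta\|^3\mathbf 1_{\mathcal A^c}]=O(B^{-3/2}).$$

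That assumption also makes the validation Hessian Lipschitz along the segment from $\hat\theta$ to $\hat\theta_\pi$. On $\{\|\Delta\|>\rho\}$, Taylor's theorem therefore gives $1+|X_\pi|\le C\|\Delta\|^3\le C\|\Delta\|^4/\rho$. Use the fourth moment on $\mathcal A$ and the third on $\mathcal A^c$. Under quadratic growth, $1+|X_\pi|\le C\|\Delta\|^2$ on the same event, so the second moment suffices on $\mathcal A^c$. □

**Lemma 2** (Derivative bounds). *Suppose Assumption 1 holds.*

*(a) The function $\Psi$ is $C^1$, and $\partial_i\Psi$ is Lipschitz in $w_i$. For all values of the other coordinates and almost every $w_i$,*

$$|\partial_i^2\Psi(w)-a_i|\le C(r+\|Y(w)\|).$$

*(b) If $p\ge3$, then $\Psi$ is $C^{p-1}$, all its partial derivatives of order at most $p-1$ are bounded by $C$, and $\partial_i^2\Psi(\bar w)$ is given by Eq. 8.*

*(c) If $3\le j<p$, the partial derivatives of $\Psi$ and $\psi_j$ at $\bar w$ agree up to order $j-1$. Those of order $j$ differ by at most $Cr$.*

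*Proof.* The first and second partial derivatives of $\|Y\|^2$ are $2\langle Y,\phi_i\rangle$ and $2\langle\phi_i,\phi_l\rangle$, and the higher ones vanish. Thus the cutoff has bounded partial derivatives of each fixed order.

On $\mathcal W$, put $M(w):=\nabla_\theta^2L(\theta(w),w)$, so that $\|M^{-1}\|\le2/\mu$. The implicit function theorem shows that $\theta(\cdot)$ is $C^{p-1}$, with

$$\partial_i\theta=-M(w)^{-1}\nabla\ell_i(\theta(w)). \tag{A.8}$$

(a) Equation A.8 gives $\|\partial_i\theta\|\le2K/\mu$. Since the loss Hessians are bounded and Lipschitz and $\sum_lw_l\le2$, the matrix $M$ is $C$-Lipschitz in $w_i$. Hence so is $\partial_i\theta$. For almost every $w_i$,

$$\partial_i^2\psi=(\partial_i\theta)^\top\nabla^2F_{\rm val}(\theta(w))\,\partial_i\theta+\nabla F_{\rm val}(\theta(w))^\top\partial_i^2\theta,\qquad\|\partial_i^2\theta\|\le C. \tag{A.9}$$

Equations A.4, A.5, and A.8 imply $\|\partial_i\theta-\mathcal I_i\|\le C\|Y\|$. The first term in Eq. A.9 is therefore within $C\|Y\|$ of $a_i$. The second has absolute value at most $C(r+\|Y\|)$. This proves the claim where $\|Y\|<\eta/2$. Elsewhere it holds because $\partial_i^2\Psi$ and $a_i$ are bounded.

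(b) Apply $\partial_{i_1}\cdots\partial_{i_m}$ to $\nabla_\theta L(\theta(w),w)=0$, where $m\le p-1$. The result expresses $-M\,\partial_{i_1}\cdots\partial_{i_m}\theta$ as a sum of at most $C_m$ terms. Each term contracts derivatives of $\theta$ of order less than $m$ with one of the tensors

$$\sum_lw_l\nabla^e\ell_l(\theta(w))\quad(3\le e\le m+1),\qquad\nabla^e\ell_{i_t}(\theta(w))\quad(1\le e,t\le m).$$

These tensors have norm at most $2K$. Induction on $m$ bounds the derivatives of $\theta$, and the chain and product rules bound those of $\Psi$. For $m=2$ and $i_1=i_2=i$, the equation at $\bar w$ reads

$$H\,\partial_i^2\theta+2\nabla^2\ell_i(\hat\theta)\mathcal I_i+\nabla^3F_{\rm tr}(\hat\theta)[\mathcal I_i,\mathcal I_i]=0.$$

Substitution into Eq. A.9 gives Eq. 8.

(c) By the same recursion, truncating the losses at degree $j$ preserves the derivatives of $\theta$ at $\bar w$ up to order $j-1$. It changes those of order $j$ by vectors of norm at most $C$. A derivative of $\psi$ of order $m\le j$ involves derivatives of $F_{\rm val}$ and $\theta$ of order at most $m$. The order-$m$ derivative of $\theta$ enters only through its inner product with $\nabla F_{\rm val}(\hat\theta)$, which has norm $r$. □

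### A.3 EXACT SCORES AND THEIR EXPANSION

**Lemma 3** (Gradient in the design). *Let $f$ be $C^1$ on $[0,\infty)^n$, with each $\partial_if$ locally Lipschitz in $w_i$. Then $u\mapsto2B\,\mathbb Ef(w)$ is $C^1$. Its gradient with respect to $\langle\cdot,\cdot\rangle_n$ has coordinates $\mathbb E\,\partial_i^2f(w^{(i)})$.*

*Proof.* The expectation is a finite sum of $C^1$ functions of $u$. Condition on all coordinates except $w_i$, and denote the resulting function of $w_i$ by $g$. With $t=u_i/B$, we have $\pi_i=1/(nt)$ and

$$\mathbb Eg(w_i)=g(0)+\frac{g(t)-g(0)}{nt}.$$

By integration by parts, its derivative in $t$ is

$$\frac{tg'(t)-g(t)+g(0)}{nt^2}=\frac1{nt^2}\int_0^txg''(x)\,dx=\frac1{2n}\mathbb Eg''(St).$$

Multiply by $2B\,dt/du_i=2$ and average over the other coordinates. □

The gradient of $\Phi$ is thus the vector of exact scores

$$\sigma_i(u):=\mathbb E\,\partial_i^2\Psi(w^{(i)}).$$

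The next lemma expands such expectations using only bounds on individual partial derivatives. This keeps the constants independent of $n$ and $d$.

**Lemma 4** (Expansion of an expectation). *Let $\xi_1,\dots,\xi_n$ be independent, with $\bar w+\xi\ge0$, $|\xi_l|\le\epsilon\le1$, and $\sum_l(|\mathbb E\xi_l|+\mathbb E\xi_l^2)\le\epsilon$. Let $k\ge0$, and let $f$ be $C^{2k}$ on $[0,\infty)^n$ with all partial derivatives of orders $0,\dots,2k$ bounded by $M$. Then*

$$\Big|\mathbb Ef(\bar w+\xi)-\sum_{\omega(\beta)<k}\frac{\mathbb E\xi^\beta}{\beta!}\partial^\beta f(\bar w)\Big|\le C_kM\epsilon^k. \tag{A.10}$$

*Moreover, for every integer $q\ge0$,*

$$\sum_{\omega(\beta)=q}|\mathbb E\xi^\beta|\le C_q\epsilon^q. \tag{A.11}$$

*Proof.* Write $\omega(m)=\max(1,m-1)$ for $m\ge1$. The hypotheses give $\sum_l|\mathbb E\xi_l^m|\le\epsilon^{\omega(m)}$. To prove Eq. A.11, group the multi-indices by the ordered list $(m_1,\dots,m_s)$ of their nonzero entries. There are at most $C_q$ lists. By independence, each contributes at most $\prod_t\epsilon^{\omega(m_t)}=\epsilon^q$.

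We prove Eq. A.10 by induction on $k$. For $k=0$, the sum is empty and $|\mathbb Ef|\le M$. Let $k\ge1$, and obtain $\xi^{<l}$ from $\xi$ by setting coordinates $l,\dots,n$ to zero. This vector satisfies the same hypotheses. Introduce the coordinates of $\xi$ one at a time, and expand to degree $k$ in each new coordinate. Independence gives

$$\mathbb Ef(\bar w+\xi)=f(\bar w)+\sum_{l=1}^n\sum_{m=1}^k\frac{\mathbb E\xi_l^m}{m!}\,\mathbb E\,\partial_l^mf(\bar w+\xi^{<l})+R,$$

where $|R|\le M\sum_l\mathbb E|\xi_l|^{k+1}\le M\epsilon^k$.

Apply the induction hypothesis at order $k-\omega(m)$ to $\partial_l^mf$. This is allowed because $m+2(k-\omega(m))\le2k$. The resulting errors sum to at most

$$C_kM\sum_{m=1}^k\epsilon^{\omega(m)}\epsilon^{k-\omega(m)}\le kC_kM\epsilon^k.$$

Finally, let $\beta\ne0$ satisfy $\omega(\beta)<k$. It has a unique last nonzero coordinate $l$, and $m=\beta_l\le k$. Its remaining part is supported below $l$ and has weight less than $k-\omega(m)$. Hence the main terms above are exactly those in Eq. A.10, each occurring once. □

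**Proposition 2** (Accuracy and stability of the scores). *Under Assumption 1, the following hold uniformly over $u,u'\in U$.*

*(a) If $p\ge2$, then $\|\sigma(u)-a\|_\infty\le C(r+B^{-1/2})$.*

*(b) If $j\ge3$ and $p\ge2\lfloor j/2\rfloor+3$, then*

$$\|\sigma(u)-\sigma^{[j]}(u)\|_\infty\le C\delta_j,\qquad\Big|\frac{\Phi(u)}{2B}+F_{\rm val}(\hat\theta)-\widetilde{\mathcal R}^{[j]}(\pi)\Big|\le\frac{C\delta_j}B.$$

*In particular, $\|\sigma(u)-b\|_\infty\le C/B$ when $p\ge5$.*

*(c) If $p\ge5$, then $\|\sigma(u)-\sigma(u')\|_n\le(C/B)\|u-u'\|_n$.*

*Proof.* Part (a) follows from Lemma 2(a) and the moment bound for $Y(w^{(i)})$.

For (b), put $k=\lfloor j/2\rfloor$. By Eq. A.2, both $w-\bar w$ and $w^{(i)}-\bar w$ satisfy Lemma 4 with $\epsilon=3/(cB)$ when $B\ge3/c$. For the second vector, only coordinate $i$ can have nonzero mean, and that coordinate is bounded by $1/(cB)$.

Apply Eq. A.10 to $\partial_i^2\Psi$ at order $k$, and to $\Psi$ at order $k+1$. Lemma 2(b) supplies the required $2k+2$ derivatives. The errors are $O(B^{-k})$ and $O(B^{-k-1})$.

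It remains to replace $\Psi$ by $\psi_j$. Since $|\beta|\le2\omega(\beta)$, both sums involve derivatives of order at most $2k$. For $j=2k+1$, Lemma 2(c) shows that nothing changes. For $j=2k$, only derivatives of order $2k$ change, each by at most $Cr$. These occur with $\omega(\beta)=k-1$ in Eq. 9 and with $\omega(\beta)=k$ in Eq. 11. By Eq. A.11, the additional errors are $O(rB^{1-k})$ and $O(rB^{-k})$.

For (c), direct differentiation gives

$$\Big|\frac{\partial\sigma_i}{\partial u_i}\Big|=\frac1B\big|\mathbb E[S\,\partial_i^3\Psi(w^{(i)})]\big|\le\frac CB.$$

For $l\ne i$, the calculation in Lemma 3 and the bound on $\partial_l^2\partial_i^2\Psi$ give $|\partial\sigma_i/\partial u_l|\le C/(nB)$. All absolute row and column sums of the Jacobian are thus at most $C/B$, and so is its operator norm. Integrate along the segment from $u$ to $u'$. □

### A.4 PROOFS OF THEOREMS 1 AND 2

Write $u^z$ for the reciprocal coordinates of $\Pi(z)$.

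**Lemma 5** (Quadratic growth of the linear criterion). *For all $z,z'\in\mathbb R^n$ and $u\in U$,*

$$\langle z,u-u^z\rangle_n\ge c^3\nu(z)\|u-u^z\|_n^2, \tag{A.12}$$

$$\nu(z')\ge\nu(z)-c^{-2}\|z-z'\|_\infty. \tag{A.13}$$

*Proof.* If $\nu(z)=0$, then $u_i^z$ minimizes $z_iu_i$ over $[B/n,1/c]$ for each $i$, and both claims follow.

Suppose $\nu:=\nu(z)>0$. Put $x_i=1/u_i$ and $y_i=1/u_i^z$. Then $x_i,y_i\ge c$ and $\sum_ix_i\le n=\sum_iy_i$. For every $i$,

$$(z_i-\nu y_i^2)(u_i-u_i^z)\ge0.$$

Indeed, the first factor vanishes at an interior probability. Both factors are nonpositive at the floor, and both are nonnegative at probability one. Hence

$$z_i(u_i-u_i^z)\ge\nu y_i^2\Big(\frac1{x_i}-\frac1{y_i}\Big)=\nu(y_i-x_i)+\nu x_iy_i^2(u_i-u_i^z)^2.$$

Averaging proves Eq. A.12.

For Eq. A.13, put $\epsilon=\|z-z'\|_\infty$ and $\nu'=\nu-\epsilon/c^2$. We may assume $\nu'>0$. An index whose probability exceeds the floor has $z_i\ge c^2\nu$, so $z_i'\ge z_i-\epsilon\ge z_i\nu'/\nu$. Thus every probability in Eq. 5 is at least as large at $(z',\nu')$ as at $(z,\nu)$. Their sum is at least $B$, which gives $\nu(z')\ge\nu'$. □

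*Proof of Theorem 1.* Suppose $\sup_{u\in U}\|\sigma(u)-z\|_n\le e$. For $u\in U$, put $t=\|u-u^z\|_n\le1/c$. Integrating the gradient along the segment and using Eq. A.12 gives

$$\Phi(u^z)-\Phi(u)\le et-c^3\nu(z)t^2\le\min\Big\{\frac ec,\ \frac{e^2}{4c^3\nu(z)}\Big\}. \tag{A.14}$$

Proposition 2 supplies the following choices:

- for $p=2$, take $z=a$ and $e=C(r+B^{-1/2})$;
- for $p=5$, take $z=b$ and $e=C/B$;
- for $p=5$, take $z=a$ and $e=C(r+B^{-1})$, using $\|a-b\|_\infty\le Cr$ from Eq. 8.

Insert Eq. A.14 into Eq. A.6. Equation A.13 with $z'=0$ shows that $\nu(a),\nu(b)\le C$. Each claimed bound is therefore at least a constant multiple of $B^{-3}$ and absorbs the exponential terms. □

*Proof of Theorem 2.* (a) Let $u^*$ be a global minimizer of $\Phi$ on $U$. Since $U$ is convex, $\langle\sigma(u^*),u-u^*\rangle_n\ge0$ for all $u\in U$. No convexity of $\Phi$ is needed.

*One step of the rule.* Let $\nu(z)\ge\gamma/2$, and put $e(z):=\|z-\sigma(u^*)\|_n$. By Eq. A.12 and the optimality of $u^*$,

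$$\tfrac12c^3\gamma\|u^*-u^z\|_n^2\le\langle z,u^*-u^z\rangle_n\le\langle z-\sigma(u^*),u^*-u^z\rangle_n.$$

It follows that

$$\|u^z-u^*\|_n\le Ce(z). \tag{A.15}$$

Proposition 2(c) and the inequality $\langle z,u^z-u^*\rangle_n\le0$ now give

$$\Phi(u^z)-\Phi(u^*)\le\langle\sigma(u^*)-z,\,u^z-u^*\rangle_n+\frac CB\|u^z-u^*\|_n^2\le Ce(z)^2. \tag{A.16}$$

*Induction on the order.* Let $u^{[j]}$ be the reciprocal coordinates of $\pi^{[j]}$. Let $z^{[j]}$ be the scores that define it, so $z^{[3]}=b$ and $z^{[j]}=\sigma^{[j]}(u^{[2k-1]})$ for $j\ge4$. Because $r\le K$, we have $\delta_j\le C/B$ for $j\ge3$. Proposition 2(b) therefore gives $\|z^{[j]}-b\|_\infty\le C/B$. By Eq. A.13, $\nu(z^{[j]})\ge\gamma/2$ for $B\ge B_0$, and the same holds at each lower order.

We claim that $e(z^{[j]})\le C\delta_j$. For $j=3$, this is Proposition 2(b). For $j\ge4$, Proposition 2, Eq. A.15, and the induction hypothesis give

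$$\begin{aligned}e(z^{[j]})&\le\|\sigma^{[j]}(u^{[2k-1]})-\sigma(u^{[2k-1]})\|_n+\frac CB\|u^{[2k-1]}-u^*\|_n\\&\le C\delta_j+\frac{C\delta_{2k-1}}B\le C\delta_j,\end{aligned}$$

since $\delta_{2k-1}/B=B^{-k}\le\delta_j$. Equations A.16 and A.6 prove part (a).

(b) The design $\widetilde\pi^{[j]}$ minimizes $\widetilde{\mathcal R}^{[j]}$. The uniform approximation in Proposition 2(b) shows that its value of $\Phi$ exceeds $\Phi(u^*)$ by at most $C\delta_j$. Apply Eq. A.6. □

### A.5 PROOF OF THEOREM 3

We use a two-point argument. The two problems have the same derivatives through order $j$, but no design is sufficiently accurate for both.

**A family with explicit retraining** Let $d=3$ and $\Lambda=\operatorname{diag}(1,1,0)$. Let $Z_i\in\mathbb R^3$ take the four values $\pm e_1,\pm e_2$ equally often. Write $J_1$ for the indices with $Z_i=\pm e_1$, and $J_2$ for the rest. For $s\in(0,1]$ and scalar functions $g,h$, define

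$$\ell_i(\theta)=-Z_i^\top\theta+\tfrac12\big(\theta_3-h(\theta_1)\big)^2,\qquad F_{\rm val}(\theta)=\tfrac s2(\theta_1^2+\theta_2^2)+r\theta_3+g(\theta_1).$$

Put $k=\lfloor j/2\rfloor$. Each term of $\delta$ corresponds to one row below.

| Term of $\delta$ | Used when | $g(x)$ | $h(x)$ | $(A,q)$ |
|---|---|---|---|---|
| $B^{-k}$ | $p>2$ | $x^{2k+2}$ | $0$ | $(1,\,2k+2)$ |
| $rB^{1-k}$ | $j=2k$ | $0$ | $x^{2k}$ | $(r,\,2k)$ |
| $B^{-1/2}$ | $p=j=2$ | $\lvert x\rvert^3$ | $0$ | $(1,\,3)$ |

In each row, $g(x)+rh(x)=A|x|^q$, and the term equals $\kappa:=AB^{1-q/2}$. Choose the largest applicable term, so $\delta/2\le\kappa\le1$. For fixed $s$, the three choices $(g,h)$, $(0,0)$, and $(-g,-h)$ give identical derivatives at zero through order $j$.

In all these problems, $\hat\theta=0$, $H=I$, $\nabla F_{\rm val}(0)=re_3$, and $a_i=s$. Put $y:=\sum_iw_iZ_i$. The retrained parameter is $(y_1,y_2,h(y_1))$. It is the unique minimizer on a nonempty draw, and on the empty draw it equals $\hat\theta$, as in the convention of the CAIS paper.

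Assumption 1 holds with $\mu=1$, a constant $K$ depending only on $j$ and $p$, and $\rho=1/(8K)$. Since $\|y\|\le\|Y\|$, the output lies in $\mathbb B$ when $\|Y\|<\eta$. Also, $|X_\pi|$ is bounded by a fixed polynomial in $\|Y\|$. Equations A.3 and A.7 verify Assumption 2.

By Eq. A.2, the problem $(g,h)$ has

$$2B\,\mathcal R(\pi)=s\big(\langle\mathbf 1,u\rangle_n-B/n\big)+D(u),\qquad D(u):=2BA\,\mathbb E|y_1|^q. \tag{A.17}$$

The other two problems have $0$ and $-D$ in place of $D$.

**Size of the perturbation** By Lemma 3, the gradient of $D$ vanishes on $J_2$. For $i\in J_1$, its $i$th coordinate is

$$Aq(q-1)\,\mathbb E|y_1(w^{(i)})|^{q-2}.$$

Equation A.3 bounds this by $C_1\kappa$. Therefore

$$|D(u)-D(\mathbf 1)|\le C_1\kappa\|u-\mathbf 1\|_n\qquad(u\in U). \tag{A.18}$$

Suppose now that all $u_l\ge3/4$. Since $B/n\le1/2$, independence gives

$$\mathbb E\,y_1(w^{(i)})^2\ge\frac{n/2-1}{4nB}\ge\frac1{16B}.$$

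It follows that $\mathbb E|y_1(w^{(i)})|^{q-2}\ge C^{-1}B^{1-q/2}$. For $q=2$ this is immediate, and for $q\ge4$ it follows from Jensen's inequality. For $q=3$, use Eq. A.3 and the Hölder inequality $\mathbb EV^2\le(\mathbb E|V|)^{2/3}(\mathbb EV^4)^{1/3}$. Thus the gradient coordinates on $J_1$ are at least $\kappa/C$.

Let $t_0:=\min(1/3,1-c)$. For $0\le t\le t_0$, let $u^t$ equal $1/(1+t)$ on $J_1$ and $1/(1-t)$ on $J_2$. This design is feasible, and all its coordinates are at least $3/4$. Integrating the gradient gives a constant $c_1>0$ such that

$$D(u^t)\le D(\mathbf 1)-c_1\kappa t,\qquad\langle\mathbf 1,u^t\rangle_n=\frac1{1-t^2}\le1+2t^2. \tag{A.19}$$

**Part (a)** Take $s=1$, and compare the problems $(0,0)$ and $(g,h)$. Both have $a_i=1$ and $b_i\in\{1,1+2r\}$, so $\nu(a),\nu(b)\ge1$ by Eq. 6. Let $G_0(u)$ and $G_1(u)$ be $2B$ times their excess risks. Both are nonnegative. Equation A.12 with $z=\mathbf 1$ gives

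$$G_0(u)=\langle\mathbf 1,u-\mathbf 1\rangle_n\ge c^3\|u-\mathbf 1\|_n^2.$$

Choose $t=\kappa\min(t_0,c_1/4)$ in Eq. A.19. In the second problem, the scaled risk at $u^t$ is then smaller than that at $\mathbf 1$ by at least $c_2\kappa^2$, for a constant $c_2>0$. Together with Eq. A.18 and $G_0\ge0$, this yields

$$G_1(u)\ge c_2\kappa^2-C_1\kappa\|u-\mathbf 1\|_n.$$

If $\|u-\mathbf 1\|_n\le c_2\kappa/(2C_1)$, then $G_1(u)\ge c_2\kappa^2/2$. Otherwise $G_0(u)\ge c^3c_2^2\kappa^2/(4C_1^2)$. Hence $G_0+G_1\ge\kappa^2/C$ throughout $U$.

A rule of order $j$ has the same output distribution on the two problems. Averaging the last inequality over that distribution proves (a).

**Part (b)** Take $s=B^{-j}$, and compare $(g,h)$ with $(-g,-h)$. By Eqs. A.17 and A.19, the sum of their scaled excess risks at any design is at least

$$\max_UD-\min_UD-2s/c\ \ge\ c_1t_0\kappa-2B^{-j}/c.$$

Since $\kappa\ge B^{-k}$ and $j>k$, this is at least $c_1t_0\kappa/2$ for large $B$. Averaging over the common output distribution proves (b). □

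### A.6 PROOF OF THEOREM 4

Computing the maximum cut of an unweighted graph is NP-hard (Garey et al., 1976). Let the graph have vertices $1,\dots,N$ and a nonempty edge set $\mathsf E$. Index the parameter coordinates by $0,\dots,N$, and let $m$ be a positive integer chosen below.

**The instance** Take $\Lambda=I$ and $\ell_i(\theta)=-Z_i^\top\theta$. For each $l\in\{0,\dots,N\}$, create a group $J_l$ of $2m$ examples, half with $Z_i=e_l$ and half with $Z_i=-e_l$. Add $4m(N+1)$ examples with $Z_i=0$. Then $n=6m(N+1)$. Set $B=n/2$ and $c=1/2$, so $\alpha=1/4$. Define

$$F_{\rm val}(\theta)=\frac1{|\mathsf E|}\sum_{\{l,l'\}\in\mathsf E}\big(2\theta_l^2\theta_{l'}^2-\theta_0^2\theta_l^2-\theta_0^2\theta_{l'}^2\big).$$

Here $\hat\theta=0$, $H=I$, and $r=0$. The validation risk is an average of copies of one quartic in three coordinates. Assumption 1 therefore holds for every $p$ with absolute constants. The output $\hat\theta_\pi=\sum_iw_iZ_i$ has norm at most $\min(4,\|Y\|)$, so Eq. A.7 gives Assumption 2.

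**The exact risk** For a feasible design, put

$$x_l:=\frac1{6m}\sum_{i\in J_l}\Big(\frac1{\pi_i}-1\Big)\in[0,1].$$

Every $x\in[0,1]^{N+1}$ arises in this way. Indeed, if the zero examples receive probability $1/4$, the budget holds for any probabilities on the groups.

The coordinates of $\hat\theta_\pi$ are independent and centered, with variances $x_l/(2B(N+1))$. Consequently,

$$\mathcal R(\pi)=-\frac{P(x)}{4B^2(N+1)^2|\mathsf E|},\qquad P(x):=\sum_{\{l,l'\}\in\mathsf E}\big(x_0x_l+x_0x_{l'}-2x_lx_{l'}\big).$$

On the cube, $P$ is nondecreasing in $x_0$ and affine in each coordinate. It therefore attains its maximum at a vertex with $x_0=1$, and this maximum is the maximum cut size $M^*$.

**The reduction** Choose $m$ so that $4C(N+1)^2|\mathsf E|B^{-\varepsilon}<1$. For fixed $C$ and $\varepsilon$, a value polynomial in $N$ suffices. Any design with $\mathcal E(\pi)\le CB^{-2-\varepsilon}$ then satisfies

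$$M^*-1<P(x)\le M^*.$$

Thus $M^*=\lceil P(x)\rceil$ can be computed from the returned probabilities in polynomial time. □
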